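# NEMA: How Much of the Full-Batch Gradient Can a Sharpness-Aware Optimizer Project Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAMPLe optimizer projects each mini-batch gradient away from an exponential moving average (EMA), which stands in for the full-batch gradient. We ask what fraction of the full-batch gradient, in squared norm, can be removed by this projection or by any other computed from the same gradients. We answer the question for small steps near a minimum of condition number $\kappa$ in dimension $d$. On high-dimensional Gaussian problems, an EMA with fixed decay $\lambda$ removes a vanishing fraction, and the projection *increases* the cosine with the full-batch gradient by the factor $1+2\lambda$. While the step sizes sum to $o(d)$, the best possible worst-case fraction is exactly

$$c_\kappa=\frac{\sqrt\kappa}{\kappa-\sqrt\kappa+1}.$$

It is attained by NEMA (Negated EMAs), a combination of two moving averages with negative weights. No rule does better, even if it is nonlinear and projects out $o(d)$ directions. Once the step sizes sum to much more than $d$, the optimal fraction tends to one.

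## 1 Introduction

Sharpness-aware minimization (SAM) [2] computes its descent direction at a perturbed point. Li et al. [3] observed that the component of the perturbation along the full-batch gradient harms generalization, and designed F-SAM to remove it. SAMPLe, introduced by Rajoli et al. [1] for prompt learning, combines this idea with SAGM [4]. It corrects the perturbation by a *batch-specific gradient*, the part of the mini-batch gradient orthogonal to the full-batch gradient. Both methods substitute an EMA for the full-batch gradient.

This substitution requires the EMA to have the right direction, which is delicate near a minimum. With step size $\eta$, the full-batch gradient has size $\sqrt\eta$ relative to the noise and is renewed every $1/\eta$ steps. An average over that many steps retains noise of the same size. Moreover, the noise being averaged is the noise that moved the iterate.

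We determine how well the direction can be known. Our contributions are as follows:

- We show that the EMA correlates with the full-batch gradient with coefficient $1-2\lambda$. Even with memory of order $1/\eta$, it guarantees at most the fraction $4\kappa/(1+\kappa)^2$.
- We introduce NEMA, which guarantees $c_\kappa$ in every dimension and for every noise covariance. This improves the order from $1/\kappa$ to $1/\sqrt\kappa$.
- Our main result is that $c_\kappa$ is optimal among all measurable rules. The barrier lasts until the number of steps is of order $d/\eta$, long after the observed gradients span the whole space.

## 2 Related Work

**Gradient tracking.** Theorem 1 of [3] bounds the EMA error by $O(\eta^{1/3})$. Near a minimum this exceeds the norm of the target. Kalman and Wiener filters have been proposed for stochastic gradients [5, 6], and AdEMAMix [7] uses two positively weighted EMAs as an update direction. Other trackers use additional queries, such as Hessian-vector products [8] or a second gradient on the same batch [9]. We know of no previous minimax value for tracking the gradient direction.

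**Stationary SGD.** Pflug's convergence diagnostic [10] relies on consecutive gradients being negatively correlated at stationarity. Pesme et al. [11] computed this correlation for smooth strongly convex losses. Our Theorem 1(a) repeats their calculation at every lag.

**Learning a drift.** The closest lower bound is by Bento et al. [12], who show that recovering a dense drift matrix takes time $\Omega(d)$. They bound the drift prediction error from above, using the current state, and apply the information identity of [13]. That does not prevent accurate prediction of the drift along the observed path. We use the relation between information and prediction in the opposite direction and obtain a sharp constant. Pairing a filter with a least favorable spectrum is a classical idea in robust filtering [14].

## 3 Preliminaries

**SAMPLe.** Let $\ell_t$ be i.i.d. mini-batch losses on $\mathbb R^d$ with $\mathbb E\nabla\ell_t=\nabla L$. Write $g_t=\nabla\ell_t(\theta_t)$ and $G_t=\nabla L(\theta_t)$. Let $\Pi_V$ be the orthogonal projection onto the span of $V$. Starting from $m_{-1}=0$, and with $0/0=0$, the update is

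$$
\begin{aligned}
m_t&=\lambda m_{t-1}+(1-\lambda)g_t,& b_t&=g_t-\Pi_{m_t}g_t,\\
\hat\theta_t&=\theta_t+\rho\,g_t/\|g_t\|-\alpha b_t,& \theta_{t+1}&=\theta_t-\eta\big(g_t+\nabla\ell_t(\hat\theta_t)\big).
\end{aligned}\tag{1}
$$

We run $T$ steps of constant size and put $\gamma=2\eta$ and $\tau=\gamma T$. Fix $\kappa>1$ and $M\ge\max(\kappa,3)$. As in the convergence theorem of [1], the radii scale with the step: $0\le\rho,\alpha\le M\gamma$. The case $\rho=\alpha=0$ is SGD with step $\gamma$.

**Problems.** Let $\theta^*$ minimize $L$, and put $x_t=\theta_t-\theta^*$ and $\xi_t=\nabla\ell_t(\theta^*)$. After normalizing curvature and noise, we call a problem *admissible* if:

1. $I\preceq\nabla^2L\preceq\kappa I$, and $\nabla^2L$ and every $\nabla\ell_t$ are $M$-Lipschitz.
2. $\mathbb E\|\xi_t\|^2=1$ and $\mathbb E\|\xi_t\|^4\le M$.
3. $x_0$ is independent of the batches and $\mathbb E\|x_0\|^4\le M\gamma^2$.

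The last condition starts the clock after the transient phase. Let $H=\nabla^2L(\theta^*)$ have eigenvalues $h_i$, and let $s_i$ be the variance of $\xi_t$ along the $i$th eigenvector. Thus $\sum_i s_i=1$. Put $\bar h=\sum_i s_ih_i$.

An admissible problem is *Gaussian* if $\ell_t(\theta)=\frac12\theta^\top H\theta+\langle\xi_t,\theta\rangle$, with $\xi_t\sim N(0,I/d)$ and $\theta_0=0$.

**Trackers.** For two vector processes, define

$$\langle U,U'\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle U_t,U'_t\rangle,$$

with associated norm $\|U\|_T$ and cosine $\cos(U,U')$. A *tracker of rank $r$* chooses subspaces $V_t$ of dimension at most $r$ as measurable functions of $g_0,\dots,g_t$. It may know $\kappa$, $T$ and all hyperparameters. Its *captured fraction* is

$$\operatorname{cap}(V)=\|\Pi_VG\|_T^2\,/\,\|G\|_T^2 .$$

A vector process $U$ computed from these gradients defines a tracker of rank one, and

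$$\operatorname{cap}(U)\ge\cos^2(U,G)\ge1-\|G-U\|_T^2/\|G\|_T^2.\tag{2}$$

All limits are taken as $\gamma\to0$ and $\tau\to\infty$, uniformly over the problems under consideration. Constants $C$ depend only on $\kappa$, $M$ and any indicated subscripts.

### 3.1 The Moving Average Misses the Full-Batch Gradient

**Theorem 1.**

(a) *For fixed $\lambda\in(0,1)$, every admissible problem satisfies*
$$\langle m,G\rangle_T=(1-2\lambda+o(1))\|G\|_T^2.$$

(b) *For fixed $\lambda\in(0,1)$, Gaussian problems with $d\gamma\ge1$ satisfy*
$$\operatorname{cap}(m)\to0,\qquad \frac{\cos(b,G)}{\cos(g,G)}\to1+2\lambda .$$

(c) *For $\lambda=1-\gamma\beta$ with fixed $\beta>0$, every admissible problem satisfies*
$$\cos(m,G)=-\frac{\sum_i s_ih_i/(h_i+\beta)}{\sqrt{\bar h\sum_i s_i/(h_i+\beta)}}+o(1).$$
*If $d\to\infty$, there are Gaussian problems with $\limsup\operatorname{cap}(m)<4\kappa/(1+\kappa)^2$.*

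Both cosines in (b) are of order $\sqrt\gamma$. At the value $\lambda=0.15$ used in [1], the batch-specific gradient has a cosine 30% larger than the unprojected gradient. In (c), the EMA points against the gradient it is meant to estimate. By (2) and Kantorovich's inequality, its worst-case captured fraction approaches $4\kappa/(1+\kappa)^2$ as $\beta\downarrow0$.

## 4 NEMA

Past gradients reveal where the noise has pushed the iterate, so a tracker should give them negative weights. A long memory recovers $x_t$, but the target is approximately $Hx_t$. A second, shorter memory adds weight to the directions of high curvature.

### 4.1 NEMA Analysis and Algorithm

Put
$$K=\sqrt\kappa,\qquad z=\kappa-K+1,\qquad c_\kappa=K/z,\qquad \varepsilon=(\gamma+1/\tau)^{1/4}.$$

> **Algorithm 1: NEMA**
>
> Initialize $S^\varepsilon_0=S^z_0=0$. For $t=0,\dots,T-1$:
>
> 1. Output $\hat G_t=c_\kappa\big(K S^\varepsilon_t+(z-K)S^z_t\big)$.
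> 2. For $\beta\in\{\varepsilon,z\}$, set $S^\beta_{t+1}=(1-\gamma\beta)S^\beta_t-\gamma g_t$.

NEMA stores two vectors and requires no additional gradient evaluations.

**Theorem 2.** *In every dimension, every admissible problem satisfies*
$$\|G-\hat G\|_T^2\le(1-c_\kappa+o(1))\|G\|_T^2 .$$
*In particular, $\operatorname{cap}(\hat G)\ge c_\kappa-o(1)$.*

### 4.2 The Limit of Gradient Orthogonality

**Theorem 3.** *Suppose $\tau=o(d)$ and $1\le r=o(d)$. For every sequence of rank-$r$ trackers, there are Gaussian problems with $\operatorname{cap}(V)\le c_\kappa+o(1)$. Consequently,*
$$\sup_{V\text{ of rank }r}\ \inf_{\text{admissible problems}}\operatorname{cap}(V)\longrightarrow\frac{\sqrt\kappa}{\kappa-\sqrt\kappa+1}.$$

The proof draws $H$ with two eigenvalues and random eigenvectors. We show that the gradients keep revealing information about $H$ at an explicit rate. A tracker that captured more than $c_\kappa$ would predict them too well for this rate to be possible.

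### 4.3 Convergence on Long Runs

The condition $\tau=o(d)$ has the right order.

**Theorem 4.** *If $\tau/d\to\infty$, there is a rank-one tracker with $\operatorname{cap}\to1$ on all admissible problems.*

For $\eta\propto T^{-1/2}$, the transition therefore occurs at $T\asymp d^2$.

The proofs of Theorems 2–4 use only two properties of the perturbation $\hat\theta_t-\theta_t$: it is a function of $g_0,\dots,g_t$, and its norm is at most $M\gamma(1+\|g_t\|)$. These theorems thus remain valid when the tracker replaces $m_t$ inside (1).

## 5 Comparison of Trackers

Table 1 evaluates the formulas above. It reports no experiments.

**Table 1.** Limiting worst-case captured fraction for $1\ll\tau\ll d$ and $d\gamma\ge1$.

| Tracker | Formula | $\kappa=4$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|---|
| EMA, fixed $\lambda$ | $0$ | 0 | 0 | 0 |
| EMA, $\lambda=1-\gamma\beta$, supremum over $\beta$ | $4\kappa/(1+\kappa)^2$ | 0.640 | 0.039 | 0.0004 |
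| NEMA, optimal among all ranks $o(d)$ | $c_\kappa$ | **0.667** | **0.110** | **0.0101** |

## 6 Conclusion

For $o(d/\eta)$ steps near a minimum, the mini-batch gradients determine exactly a fraction $c_\kappa$ of the full-batch gradient in the worst case. Two negated moving averages recover this fraction.

The results concern the stationary phase at fixed $\kappa$ and make no claim about test accuracy. The lower bound covers trackers with the same inputs as SAMPLe's EMA. For SGD these are all the gradients computed. SAMPLe's perturbed gradients carry additional curvature information, and we leave open the optimal use of it, as well as the value at $\tau\asymp d$.

## References

1. H. Rajoli et al. SAMPLe: A sharpness aware minimization based optimizer for prompt learning in vision-language models. arXiv:2607.05727.
2. P. Foret et al. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
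3. T. Li et al. Friendly sharpness-aware minimization. CVPR, 2024.
4. P. Wang et al. Sharpness-aware gradient matching for domain generalization. CVPR, 2023.
5. J. Vuckovic. Kalman gradient descent. arXiv:1810.12273.
6. Z. Yao et al. Dynamic momentum recalibration in online gradient learning. arXiv:2603.06120.
7. M. Pagliardini, P. Ablin, D. Grangier. The AdEMAMix optimizer: Better, faster, older. ICLR, 2025.
8. R. T. Q. Chen et al. Self-tuning stochastic optimization with curvature-aware gradient filtering. arXiv:2011.04803.
9. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
10. G. Pflug. On the determination of the step size in stochastic quasigradient methods. IIASA report, 1983.
11. S. Pesme, A. Dieuleveut, N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. ICML, 2020.
12. J. Bento, M. Ibrahimi, A. Montanari. Information theoretic limits on learning stochastic differential equations. arXiv:1103.1689.
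13. T. Kadota, M. Zakai, J. Ziv. Mutual information of the white Gaussian channel with and without feedback. IEEE Trans. Inf. Theory, 1971.
14. S. Kassam, H. V. Poor. Robust techniques for signal processing: A survey. Proc. IEEE, 1985.
15. L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
16. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
17. P. Brockwell, R. Davis. Time Series: Theory and Methods, §5.8. Springer, 1991.
18. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.
19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## 7 Appendix

We first reduce the dynamics to a linear process and then prove the four theorems. The symbol $\mathbb E_t$ denotes expectation given everything before batch $t$.

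### 7.1 Linearization

Extend $(\xi_t)$ independently to negative times. Let $u$ and $y^\beta$ be the stationary solutions of
$$u_{t+1}=(I-\gamma H)u_t-\gamma\xi_t,\qquad y^\beta_{t+1}=(1-\gamma\beta)y^\beta_t+\gamma\beta u_t .$$
For any $\beta$, define $S^\beta$ by the recursion in Algorithm 1.

**Lemma 1.** *We have $\sup_t\mathbb E\|x_t\|^4\le C\gamma^2$ and*
$$\|x-u\|_T+\|G-Hu\|_T\le C\varepsilon^2\sqrt\gamma.$$
*For fixed $\beta>0$, and for $\beta=\varepsilon$, we also have $\|S^\beta-(u-y^\beta)\|_T=o(\sqrt\gamma)$.*

***Proof:*** Write
$$x_{t+1}=x_t-\gamma(g_t+e_t),\qquad g_t=G_t+\xi_t+\zeta_t .$$
The Lipschitz conditions give $\|e_t\|\le C\gamma(1+\|g_t\|)$ and $\|\zeta_t\|\le2M\|x_t\|$. Also $\mathbb E_t\zeta_t=0$. Apply
$$\|x-w\|^4\le\|x\|^4-4\|x\|^2\langle x,w\rangle+8\|x\|^2\|w\|^2+3\|w\|^4$$
with $w=\gamma(g_t+e_t)$. Since $\langle x_t,G_t\rangle\ge\|x_t\|^2$, for small $\gamma$ we obtain
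$$
\begin{aligned}
\mathbb E_t\|x_{t+1}\|^4&\le(1-4\gamma)\|x_t\|^4+C\gamma^2(\|x_t\|^2+\|x_t\|^4)+C\gamma^4\\
&\le(1-\gamma)\|x_t\|^4+C\gamma^3 .
\end{aligned}
$$
This proves the moment bound.

The difference $\Delta=x-u$ satisfies
$$\Delta_{t+1}=(I-\gamma H)\Delta_t-\gamma\zeta_t-\gamma(G_t-Hx_t+e_t).$$
The last bracket has $L^2$ norm $O(\gamma)$, because $\|G_t-Hx_t\|\le M\|x_t\|^2$. The $\zeta_t$ are martingale differences with second moment $O(\gamma)$. Unrolling gives $\mathbb E\|\Delta_t\|^2\le C\gamma(1-\gamma)^{2t}+C\gamma^2$. Averaging over $t$ proves the second claim.

Finally, $D=S^\beta-u+y^\beta$ satisfies $\mathbb E\|D_0\|^2\le C\gamma$ and
$$D_{t+1}=(1-\gamma\beta)D_t-\gamma\zeta_t-\gamma(G_t-Hu_t).$$
Unroll again, using Young's convolution inequality for the last term. This gives $\|D\|_T\le C\varepsilon^2\sqrt\gamma\,(\beta^{-1/2}+\beta^{-1})$. ∎

In the eigenbasis of $H$, coordinate $i$ of $u$ has variance $v_i=\gamma s_i/(h_i(2-\gamma h_i))$ and lag-$k$ correlation $(1-\gamma h_i)^k$. A geometric sum and the stationarity of $y=y^\beta$ give, at equal times,
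$$\mathbb Eu_iy_i=\frac{v_i\beta(1-\gamma h_i)}{\beta+h_i-\gamma\beta h_i},\qquad \mathbb Ey_i^2=\frac{2(1-\gamma\beta)\mathbb Eu_iy_i+\gamma\beta v_i}{2-\gamma\beta}.$$
Hence
$$\mathbb Eu_iy_i\ \text{ and }\ \mathbb Ey_i^2\quad\text{both equal}\quad\frac{v_i\beta}{\beta+h_i}\,(1+O(\gamma)).\tag{3}$$
Together with Lemma 1, these formulas yield
$$\|G\|_T^2=\frac\gamma2(\bar h+o(1)),\qquad \|S^\varepsilon-u\|_T=o(\sqrt\gamma).\tag{4}$$

### 7.2 Proof of Theorem 1

**Part (a).** The Lipschitz Hessian and the fourth-moment bounds show that $G_{j+1}-G_j+\gamma H\xi_j$ has $L^2$ norm $O(\gamma^{3/2})$. Also, $\mathbb E\langle g_{t-k},H\xi_j\rangle$ is zero for $j>t-k$ and equals $\bar h+O(\sqrt\gamma)$ for $j=t-k$. Therefore
$$\mathbb E\langle g_{t-k},G_t\rangle=\mathbb E\|G_{t-k}\|^2-\gamma\bar h\,\mathbf 1_{k\ge1}+O(k\gamma^{3/2}),\qquad 0\le k\le t.$$
Sum with weights $(1-\lambda)\lambda^k$ and average over $t$. The result is $\|G\|_T^2-\lambda\gamma\bar h+o(\gamma)$, and (4) proves the claim.

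**Part (b).** Put $m^0_t=(1-\lambda)\sum_{k\ge0}\lambda^k\xi_{t-k}$. Then $m_t-m^0_t$ has $L^4$ norm at most $C(\sqrt\gamma+\lambda^t)$, and $\mathbb E\|m^0_t\|^2=(1-\lambda)/(1+\lambda)$.

After normalization in $\|\cdot\|_T$, the pair $(m,G)$ is thus within $o(1)$ of the normalized stationary pair $(m^0,Hu)$. In the eigenbasis, the latter has independent Gaussian coordinate pairs with variances $O(1/d)$. Its squared norms and inner product concentrate by Chebyshev's inequality. Hence, at a uniformly random time $t<T$,
$$\|\Pi_{m_t}G_t\|^2/\|G\|_T^2-\cos^2(m,G)\to0$$
in probability. Lemma 1 bounds this variable in $L^2$, so
$$\operatorname{cap}(m)=\cos^2(m,G)+o(1).\tag{5}$$
By (a), the right side tends to zero.

Now put $w=g-(1+\lambda)m$ and $w^0=\xi-(1+\lambda)m^0$. Then $b=w-\Pi_mw$. The isotropic Gaussian vectors $w^0_t$ and $m^0_t$ are uncorrelated, hence independent, and $\mathbb E\|w^0_t\|^2=\lambda^2$. Since $\|\Pi_{m_t}-\Pi_{m_t^0}\|\le\|m_t-m_t^0\|/\|m_t^0\|$,
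$$\|\Pi_{m_t}w_t\|\le\|w_t-w^0_t\|+\|\Pi_{m^0_t}w^0_t\|+\|m_t-m^0_t\|\frac{\|w^0_t\|}{\|m^0_t\|}.$$
The middle term has second moment $\lambda^2/d$. The last ratio has $L^4$ norm at most $C_\lambda$ for $d\ge5$. Thus
$$\|\Pi_mw\|_T^2\le C_\lambda(\gamma+1/T+1/d)=O(\gamma).$$
It follows that $\|b\|_T\to\lambda$ and
$$|\langle b-w,G\rangle_T|\le\|\Pi_mw\|_T\|\Pi_mG\|_T=o(\gamma).$$
By (a), $\langle w,G\rangle_T=(\lambda+2\lambda^2+o(1))\|G\|_T^2$. Hence $\cos(b,G)=(1+2\lambda+o(1))\|G\|_T$, whereas $\cos(g,G)=(1+o(1))\|G\|_T$.

**Part (c).** Here $m_t=-\beta S^\beta_{t+1}$, and a one-step shift changes $S^\beta$ by $O(\gamma)$ in $\|\cdot\|_T$. Lemma 1 and (3) give
$$\langle m,G\rangle_T=-\frac{\gamma\beta}2\sum_i\frac{s_ih_i}{h_i+\beta}+o(\gamma),\qquad\|m\|_T^2=\frac{\gamma\beta^2}2\sum_i\frac{s_i}{h_i+\beta}+o(\gamma).$$
This proves the cosine formula. For Gaussian problems with $d\to\infty$, the proof of (5) applies with $\beta(y^\beta-u)$ in place of $m^0$.

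Take $h_i\in\{1,\kappa\}$ and define $a\in[1,\kappa]$ by $\sum_i s_i/(h_i+\beta)=1/(a+\beta)$. Averaging $(h_i-1)(h_i-\kappa)/(h_i+\beta)=0$ gives $\bar h(a+\beta)=(1+\kappa+\beta)a-\kappa$. Therefore
$$\operatorname{cap}(m)=\frac{a^2}{(1+\kappa+\beta)a-\kappa}+o(1).$$
Choose the multiplicities so that $a\to2\kappa/(1+\kappa)$. The limit is then strictly below $4\kappa/(1+\kappa)^2$. ∎

### 7.3 Proof of Theorem 2

By Lemma 1 and (4), we may replace $G$ by $Hu$ and $\hat G$ by $F=K(u-(1-c_\kappa)y^z)$, at a cost of $o(\sqrt\gamma)$ in norm. Consider a coordinate with eigenvalue $h$ and variance $v$. Up to errors $O(\gamma v)$, equation (3) gives
$$\mathbb E\,uF=vK\frac{h+K}{h+z},\qquad\mathbb EF^2=vK^2\frac{h+c_\kappa K}{h+z}.$$
Using $z+K=1+\kappa$ and $K^2=\kappa$, we obtain
$$(1-c_\kappa)h^2v-\mathbb E(hu-F)^2=c_\kappa v\,\frac{(h+K)(h-1)(\kappa-h)}{h+z}+O(\gamma v).$$
The main term is nonnegative on $[1,\kappa]$. Sum over coordinates, and use $\sum_i v_i=O(\gamma)$, (4) and (2). ∎

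### 7.4 Proof of Theorem 3

We use three classical facts.

- **Gaussian log-Sobolev inequality [15].** If $Y$ has a smooth positive density $\psi$, its relative entropy with respect to the standard Gaussian is at most $\frac12\mathbb E\|Y+\nabla\log\psi(Y)\|^2$.
- **Smallest singular value [16].** An $N\times k$ standard Gaussian matrix, $N\ge k$, has $\sigma_{\min}\ge\sqrt N-\sqrt k-a$ with probability at least $1-e^{-a^2/2}$, for every $a>0$.
- **Kolmogorov–Szegő formula [17].** Let a stationary scalar sequence have autocovariances $R_j$ and positive continuous symbol $f(\omega)=\sum_jR_je^{\mathrm ij\omega}$. Its linear prediction variance given the infinite past is $e^{\Lambda(f)}$, where $\Lambda(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\log f$. Its $k\times k$ covariance matrix therefore has log-determinant at least $k\Lambda(f)$.

**Lemma 2.** *Let $Z\in\mathbb R^{d\times k}$, with $k\le d/32$, have independent rows $Z_i\sim N(0,\Sigma_i)$. Suppose the $\Sigma_i$ take at most two values, have eigenvalues in $[1/B,B]$, and average to $I_k$. If $O$ is an independent Haar orthogonal matrix, then $Y=OZ$ has relative entropy at most $C_Bk^2$ with respect to the standard Gaussian.*

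***Proof:*** Let $Z'$ have rows $\Sigma_i^{-1}Z_i$, and let $\psi$ be the density of $Y$. Differentiating the mixture gives
$$Y+\nabla\log\psi(Y)=\mathbb E[\,O(Z-Z')\mid Y\,].$$
The density is invariant under left multiplication by orthogonal matrices. Applying the reflection $2\Pi_Y-I$, which fixes $Y$, shows that the columns of $\nabla\log\psi(Y)$ lie in the column span of $Y$. We may therefore apply $\Pi_Y=O\Pi_ZO^\top$ inside the conditional expectation. By the log-Sobolev and Jensen inequalities, the relative entropy is at most
$$\tfrac12\mathbb E\|\Pi_Z(Z-Z')\|_F^2 .$$

The matrix $Z^\top(Z-Z')=\sum_iZ_iZ_i^\top(I-\Sigma_i^{-1})$ has mean $\sum_i(\Sigma_i-I)=0$. By independence, its expected squared Frobenius norm is at most $C_Bdk^2$.

At least $d/2$ rows share a covariance, so $\sigma_{\min}(Z)^2\ge d/(8B)$ outside an event of probability at most $e^{-d/64}$. Off that event, use $\|\Pi_ZW\|_F\le\|Z^\top W\|_F/\sigma_{\min}(Z)$ to get a contribution of at most $C_Bk^2$. By Cauchy–Schwarz, the event itself contributes at most $C_Bdk\,e^{-d/128}\le C_Bk$. ∎

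**The prior.** Let $p=(z^2-1)/(\kappa^2-1)\in(0,1)$. Draw a Gaussian problem with $H=O\operatorname{diag}(h_i)O^\top$, where $O$ is Haar, $\lfloor pd\rfloor$ eigenvalues equal $1$, and the rest equal $\kappa$. Direct calculation gives
$$p\kappa^2+1-p=z^2,\qquad\bar h\to h_*:=\frac{2Kz}{K+z},\qquad h_*-K=\frac{(1-c_\kappa)h_*}{2}.\tag{6}$$
Expectations now include $O$.

Fix $\delta\in(0,1)$. Put $n=\lceil\delta/\gamma\rceil$ and $k=\lfloor T/n\rfloor-1$, so $k\sim\tau/\delta$, $k\to\infty$ and $k=o(d)$. For each offset $t_0\in\{0,\dots,n-1\}$, put $t_j=t_0+jn$ and $\mathcal D=(g_0,\dots,g_{t_k})$. Let $\bar{\mathcal I}$ be the mutual information $\mathcal I(H;\mathcal D)$ averaged over the offsets. We bound it from both sides.

**Step 1: information in the linear process.** Let
$$Y=\sqrt{d/\gamma}\,[u_{t_1},\dots,u_{t_k}].$$
Then $O^\top Y$ is independent of $O$ and has independent Gaussian rows. A row with eigenvalue $h$ has covariance
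$$(\Sigma_h)_{jj'}=\frac{(1-\gamma h)^{n|j-j'|}}{h(2-\gamma h)}.$$
Its symbol converges uniformly to
$$f_h(\omega)=\frac{A_h}{\cosh h\delta-\cos\omega},\qquad A_h=\frac{\sinh h\delta}{2h}.$$
In particular, the eigenvalues of $\Sigma_h$ lie in $[1/C_\delta,C_\delta]$.

Let $\bar\Sigma=d^{-1}\sum_i\Sigma_{h_i}$, and let $Q$ be the law of a matrix with independent $N(0,\bar\Sigma)$ rows. Then
$$
\begin{aligned}
\mathcal I(H;Y)&=\mathbb E\,\mathrm{KL}(P_{Y|H}\|Q)-\mathrm{KL}(P_Y\|Q)\\
&=\tfrac12\sum_i\big(\log\det\bar\Sigma-\log\det\Sigma_{h_i}\big)-\mathrm{KL}(P_Y\|Q).
\end{aligned}
$$
Lemma 2, applied to $Y\bar\Sigma^{-1/2}$, bounds the last term by $C_\delta k^2=o(dk)$. Each row of $O^\top Y$ is Markov, so $k^{-1}\log\det\Sigma_h\to\Lambda(f_h)$. Applying the Kolmogorov–Szegő bound to $\bar\Sigma$ gives
$$\mathcal I(H;Y)\ge\frac{dk}2\big(J(\delta)-o(1)\big),\tag{7}$$
where
$$J(\delta)=\Lambda(pf_1+(1-p)f_\kappa)-p\Lambda(f_1)-(1-p)\Lambda(f_\kappa).$$

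To evaluate $J$, put $\bar A=pA_1+(1-p)A_\kappa$ and define $z_\delta>0$ by
$$\bar A\cosh z_\delta\delta=pA_1\cosh\kappa\delta+(1-p)A_\kappa\cosh\delta .$$
Then
$$pf_1+(1-p)f_\kappa=\frac{\bar A(\cosh z_\delta\delta-\cos\omega)}{(\cosh\delta-\cos\omega)(\cosh\kappa\delta-\cos\omega)}.$$
As $\delta\to0$, we have $A_h=\frac\delta2(1+O(\delta^2))$, and $z_\delta\to z$ by (6). Since $\Lambda(\cosh a-\cos\omega)=a-\log2$ for $a>0$,
$$J(\delta)/\delta=z_\delta-1-\kappa+h_*+O(\delta)\longrightarrow h_*-K.\tag{8}$$

**Step 2: transfer to the observed gradients.** This step uses the continuity argument of [18]. The matrix $\tilde Y=\sqrt{d/\gamma}\,[S^\varepsilon_{t_1},\dots,S^\varepsilon_{t_k}]$ is a function of $\mathcal D$. By (4), the average of $\mathbb E\|\tilde Y-Y\|_F^2$ over offsets is $o(dk)$.

Let $\psi(\cdot|H)$ and $\psi$ be the conditional and marginal densities of $Y$. The covariance bounds give
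$$|\log\psi(y|H)-\log\psi(y'|H)|\le C_\delta\|y-y'\|_F(\|y\|_F+\|y'\|_F).$$
This is uniform in $H$, so it also holds for the mixture $\psi$.

For every $y$, the ratio $\psi(y|H)/\psi(y)$ has mean one over $H$. The Donsker–Varadhan inequality therefore gives
$$\mathcal I(H;\mathcal D)\ge\mathbb E\log\frac{\psi(\tilde Y|H)}{\psi(\tilde Y)}.$$
With $Y$ in place of $\tilde Y$, the right side is $\mathcal I(H;Y)$. Since $\mathbb E\|Y\|_F^2\le Cdk$, Cauchy–Schwarz shows that this replacement costs $o(dk)$ on average over offsets. Thus (7) yields
$$\bar{\mathcal I}\ge\frac{d\tau}2\big(J(\delta)/\delta-o(1)\big).\tag{9}$$

**Step 3: a tracker bounds the information.** Given $H$ and $g_0,\dots,g_{t-1}$, the iterate $\theta_t$ is determined and $g_t\sim N(G_t,I/d)$. Write $P(\mathcal D|H)$ for the resulting density. Every probability density $q$ satisfies
$$\mathcal I(H;\mathcal D)\le\mathbb E\log\frac{P(\mathcal D|H)}{q(\mathcal D)}.$$

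Define $q$ sequentially. Up to time $t_0$, use independent $N(0,I/d)$ vectors. For $0\le j<k$, on the block $t_j<t\le t_{j+1}$, draw $w\sim N(0,(\gamma/r)\Pi_{V_{t_j}})$ and then use independent $N(w,I/d)$ vectors. Let $\varphi_w$ be the density of $N(w,I/d)$. Completing the square shows that the conditional density of this block is
$$\Big(1+\frac{nd\gamma}r\Big)^{-\dim V_{t_j}/2}\max_{w\in V_{t_j}}\ e^{-r\|w\|^2/(2\gamma)}\prod_{t_j<t\le t_{j+1}}\varphi_w(g_t).$$
Bound the maximum from below by its value at $w_j=\Pi_{V_{t_j}}G_{t_j}$. For $t>t_j$, the noise $\xi_t$ is independent of $G_t-w_j$. Also $\mathbb E\|w_j\|^2\le C\gamma$. Hence
$$\mathcal I(H;\mathcal D)\le\frac d2\sum_{j<k}\ \sum_{t_j<t\le t_{j+1}}\mathbb E\|G_t-w_j\|^2+Cdn\gamma+Ckr\Big(1+\log\Big(1+\frac{nd\gamma}r\Big)\Big).$$
The last two terms are $o(d\tau)$, because $n\gamma\to\delta$ and $r=o(d)$.

Within a block, the update rule gives $\mathbb E\|G_t-G_{t_j}\|^2\le C(\gamma^2n+\gamma^3n^2)\le C\gamma\delta$. Therefore
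$$\mathbb E\|G_t-w_j\|^2\le\mathbb E\|G_{t_j}-w_j\|^2+C\gamma\sqrt\delta.$$
Each time below $T$ occurs as $t_j$ for at most one pair $(t_0,j)$. Averaging over offsets gives
$$\bar{\mathcal I}\le\frac{d\tau}2\Big(\gamma^{-1}\|G-\Pi_VG\|_T^2+C\sqrt\delta+o(1)\Big).\tag{10}$$

**Step 4: conclusion.** Combine (9) and (10), take the limit at fixed $\delta$, and then let $\delta\to0$. By (8) and (6),
$$\liminf\gamma^{-1}\|G-\Pi_VG\|_T^2\ge(1-c_\kappa)h_*/2 .$$
By (4), $\gamma^{-1}\|G\|_T^2\to h_*/2$ conditionally on $O$, uniformly in $O$. The average of $\operatorname{cap}(V)$ over $O$ is therefore at most $c_\kappa+o(1)$, so some $O$ satisfies this bound. Theorem 2 supplies the matching guarantee. ∎

### 7.5 Proof of Theorem 4

Let $\phi_t$ be the point of the unit ball nearest to $S^\varepsilon_t$. Projection onto this ball is nonexpansive and moves $x_t$ by at most $\|x_t\|^2$. Lemma 1 and (4) thus give $\|\phi-x\|_T=o(\sqrt\gamma)$ and $\|G-H\phi\|_T=o(\sqrt\gamma)$.

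We learn $H$ by online gradient descent [19]. Put $\nu=\sqrt{d/\tau}$ and $W_0=0$, and output $F_t=W_t\phi_t$. Let $W_{t+1}$ be the Frobenius projection of $W_t+\nu(g_t-F_t)\phi_t^\top$ onto the convex set $\{\|W\|_{\rm op}\le\kappa\}$. This set contains $H$, so
$$\|W_{t+1}-H\|_F^2\le\|W_t-H\|_F^2-2\nu\langle F_t-g_t,F_t-H\phi_t\rangle+\nu^2\|F_t-g_t\|^2\|\phi_t\|^2 .$$
The last term has conditional mean at most $C\nu^2(\|\phi_t\|^2+\|x_t\|^2)$. Both $F_t$ and $\phi_t$ are determined before batch $t$. Taking expectations and summing gives
$$2\langle F-G,F-H\phi\rangle_T\le\frac{\kappa^2d}{\nu T}+C\nu\gamma\le C\gamma\sqrt{d/\tau}.$$
The left side is at least $\|F-G\|_T^2-\|G-H\phi\|_T^2$. Hence $\|F-G\|_T^2=o(\gamma)$, and (2) and (4) give $\operatorname{cap}(F)\to1$. ∎
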